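# Compounding Approximation Loss in Agnostic Combinatorial Semi-Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a combinatorial semi-bandit with linear generalization, an agent fits a linear model to the item weights and passes its estimates to an offline oracle. Wen, Kveton and Ashkan (2015) proved that their algorithms, CombLinTS and CombLinUCB, inherit the approximation ratio $\alpha$ of the oracle when the model is exact. They asked for guarantees when it is not. We show that their guarantees do not extend, and we determine what replaces them. If the model errs by at most $\epsilon$ per item, then the worst-case ratio of either algorithm after $\epsilon^{-a}$ episodes tends to exactly $\alpha^{\lceil a/2\rceil}$ as $\epsilon\to0$, for every $a>2$ that is not an even integer. For $\alpha=1/2$, greedy matching on a forest attains this worst case. We also give an algorithm that keeps the ratio $\alpha$ without knowing $\epsilon$. It improves the best known regret bound for approximation oracles even when $\epsilon=0$.

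## 1 Introduction

Many combinatorial problems are solved only approximately, because they are too hard or too large to solve exactly. Learning algorithms for them therefore treat the offline solver as an oracle, and aim to earn the same fraction $\alpha$ of the optimum that the oracle guarantees (Chen et al., 2013).

Wen, Kveton and Ashkan (2015), henceforth WKA, showed that this is possible with regret independent of the number of items, provided that the mean weights are linear in known features. They call this the *coherent* case. Their real-world experiments are *agnostic*, meaning that the linear model is only approximately right. They left the analysis of that case open.

One might expect the oracle to cost a factor $\alpha$ and the model error $\epsilon$ to cost a small additive term. However, the two errors interact. An oracle may pass over a good solution. While that solution goes unobserved, small errors on other items can erase its estimated value. The oracle is then measured against a lower optimum, and it can lose a factor $\alpha$ again.

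Our first contribution is a lower bound showing that this happens repeatedly. Both algorithms can lose another factor $\alpha$ each time the horizon grows by a factor of about $\epsilon^{-2}$. Our second contribution is a matching guarantee, so the limiting ratio is known exactly. Our third contribution is an algorithm that avoids the loss. With $L$ items, $d$ features and at most $K$ items per episode, its $\alpha$-regret in $n$ episodes is

$$\tilde O\Big(\sqrt{Kdn\min\{\ln L,d\}}+Kd+\epsilon K\sqrt d\,n\Big).$$

We close with the nearest earlier work. To our knowledge, the best $\alpha$-regret bound under linear generalization is $\tilde O(d\sqrt{Kn}+Kd)$, due to Takemura et al. (2021a). It allows changing features but requires $\epsilon=0$. Wang and Chen (2018) showed that Thompson sampling with an approximation oracle can fail at a fixed parameter. That is a failure to explore, which affects neither CombLinUCB nor the Bayes regret under a correct prior.

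For misspecified linear bandits with exact maximization, Ghosh et al. (2017) showed that optimism can incur linear regret. Lattimore et al. (2020) identified $\epsilon\sqrt d$ as the unavoidable loss per step, up to logarithms. Foster et al. (2020) and Takemura et al. (2021b) attained it without knowing $\epsilon$. Lattimore et al. also showed that LinUCB fails when an adversary changes the action set. We borrow their idea that errors on very small features can move a least-squares estimate far. In our example, however, the feasible sets and features never change, and the oracle is deterministic and memoryless.

## 2 Approximation Oracles

A combinatorial structure is a pair $(E,\mathcal A)$. Here $E$ is a set of $L$ items, and $\mathcal A$ is a family of subsets of $E$ of size at most $K$. For $w\in\mathbb R^L$, let $f(A,w)=\sum_{e\in A}w(e)$. As in Appendix D of WKA, an *$\alpha$-oracle* is a possibly randomized map into $\mathcal A$ such that

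$$f(\mathrm{ORACLE}(w),w)\ge\alpha\max_{A\in\mathcal A}f(A,w)\qquad\text{for all }w.$$

The *greedy* algorithm scans the items of positive weight from heaviest to lightest, and keeps each item that preserves feasibility. For the matchings of a graph, it is a $1/2$-oracle.

## 3 Agnostic Combinatorial Semi-Bandits

### 3.1 Linear Generalization

In episode $t=1,\dots,n$, the agent chooses $A^t\in\mathcal A$, gains $f(A^t,w_t)$, and observes $w_t(e)$ for $e\in A^t$. We take $n\ge3$. The vectors $w_t$ are i.i.d. with mean

$$\bar w=\Phi\theta^*+b,\qquad\|b\|_\infty\le\epsilon .$$

The agent knows $\Phi\in\mathbb R^{L\times d}$, whose rows $\phi_e$ satisfy $\|\phi_e\|_2\le1$. It does not know $\theta^*$, the fixed vector $b$, or $\epsilon$. We use two models, which for $b=0$ are the two that WKA analyze.

- **Bounded model.** The parameter $\theta^*$ is fixed, with $\|\theta^*\|_2\le S$ for a known $S\ge1$. The item weights are independent and lie in $[0,1]$.
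- **Gaussian model.** The parameter is drawn once from $N(0,\lambda^2I)$. The noises $w_t(e)-\bar w(e)$ are independent $N(0,\sigma^2)$ variables.

### 3.2 Performance Metrics

The expected per-step return and the optimal return are

$$J(n)=\frac1n\,\mathbb E\sum_{t=1}^nf(A^t,\bar w),\qquad \mathrm{OPT}=\mathbb E\max_{A\in\mathcal A}f(A,\bar w).$$

In the Gaussian model, the expectations include $\theta^*$. The *$\alpha$-regret* is $n(\alpha\,\mathrm{OPT}-J(n))$. When $b=0$, Theorems 3 and 4 of WKA bound it by $\tilde O(\sqrt n)$, for CombLinTS in the Gaussian model and for CombLinUCB in the bounded model.

## 4 Learning Algorithms

### 4.1 CombLinTS and CombLinUCB

Write $\|x\|_V=\sqrt{x^TVx}$ and $\nu=\sigma^2/\lambda^2$. The Kalman filter of WKA amounts to computing

$$V_t=\nu I+\sum_{\tau<t}\sum_{e\in A^\tau}\phi_e\phi_e^T,\qquad \bar\theta_t=V_t^{-1}\sum_{\tau<t}\sum_{e\in A^\tau}\phi_ew_\tau(e).$$

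Both algorithms choose $A^t=\mathrm{ORACLE}(\hat w_t)$, where

$$\hat w_t(e)=\langle\phi_e,\theta_t\rangle+c_t\|\phi_e\|_{V_t^{-1}}.\tag{1}$$

CombLinTS draws $\theta_t\sim N(\bar\theta_t,\sigma^2V_t^{-1})$ and sets $c_t=0$. CombLinUCB has a parameter $c\ge0$ and sets $\theta_t=\bar\theta_t$ and $c_t=c\sigma$.

### 4.2 PhasedCombLin

Our algorithm uses the parameters

$$m=\lceil\log_2(Kn)\rceil,\qquad\Lambda=\min\{L,5^d\},\qquad B=1+\sqrt{2\ln(2\Lambda mn^2)}.$$

It keeps lists $D_1,\dots,D_m$ of observations $(\phi,w)$, with matrices $G_s=S^{-2}I+\sum_{D_s}\phi\phi^T$. The *depth* $s(e)$ of an item is the largest $s$ with $B\|\phi_e\|_{G_s^{-1}}\le2^{-s}$, or $0$ if there is none. Its *width* is $\omega(e)=2^{-s(e)}$.

> **Algorithm 1: PhasedCombLin**
>
> Set $\ell(e)=0$ for all $e$. For each phase $p=0,1,\dots$:
>
> 1. Empty all lists.
> 2. For $t=2^p,\dots,\min\{2^{p+1}-1,n\}$:
>    - Choose $A^t=\mathrm{ORACLE}(\ell+4\omega)$, using the current widths.
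>    - For each $e\in A^t$ in a fixed order, and each $s$: if $B\|\phi_e\|_{G_s^{-1}}>2^{-s-1}$, append $(\phi_e,w_t(e))$ to $D_s$ and update $G_s$.
> 3. Let $\hat\theta_0=0$ and $\hat\theta_s=G_s^{-1}\sum_{D_s}\phi w$. Set $\ell(e)=\max\{0,\langle\phi_e,\hat\theta_{s(e)}\rangle-\omega(e)\}$ for all $e$.

The algorithm calls the oracle once per episode, on nonnegative weights. It uses neither $\alpha$ nor $\epsilon$.

Its ingredients have precedents. Layered data sets go back to Auer (2002). Takemura et al. (2021b) and Zhang et al. (2023) limit the effect of model error by discarding uninformative observations. Desautels et al. (2014) freeze the estimates while updating the widths. Cancelling the comparator's estimation error with a bonus is familiar from adversarial learning (e.g., Luo et al., 2021).

## 5 Performance Bounds

This section states the results and outlines the arguments. Full proofs are in the appendices.

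### 5.1 Lower Bound for CombLinTS and CombLinUCB

**Theorem 1.** *Fix $\alpha\in(0,1)$, an integer $k\ge1$, and $\eta,\lambda,\sigma>0$. There are a structure $(E,\mathcal A)$, a deterministic $\alpha$-oracle and a constant $C$ with the following property. Whenever $0<\epsilon\le1/C$, $c\ge0$ and*

$$n\ge C\,(c^2+\ln n)\,\epsilon^{-2k},$$

*there are $\Phi$ with $d=k+1$ and $b$ with $\|b\|_\infty=\epsilon$ such that $\mathrm{OPT}\ge1$ and both algorithms satisfy*

$$J(n)\le(\alpha^{k+1}+\eta)\,\mathrm{OPT}.$$

*This holds in the Gaussian model, and in the bounded model for a unit vector $\theta^*$ and Bernoulli weights. If $\alpha=1/2$, then $\mathcal A$ can be the matchings of a forest and the oracle can be greedy.*

Thus, for every positive fraction of the optimum, the return can fall below that fraction in time polynomial in $1/\epsilon$.

More optimism does not repair this. The coherent regret bound of WKA is proportional to $c\sqrt n$, so a bound of $n^{1-\tau}$ with $\tau\in(0,1/2)$ requires $c=O(n^{1/2-\tau})$. For such $c$, Theorem 1 applies for every $k$, with $\epsilon$ of order $n^{-\tau/k}$.

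The proof tracks the bias that $b$ induces in the estimate,

$$\zeta_t=V_t^{-1}\sum_{\tau<t}\sum_{e\in A^\tau}\phi_e\,b(e).$$

Call a run *$\beta$-regular* if $\sqrt\nu\|\theta^*\|_2\le\beta$ and, for all $t\le n$,

$$c_t\le\beta,\qquad\|\theta_t-\theta^*-\zeta_t\|_{V_t}\le\beta.$$

With high probability, runs are regular with $\beta=O(c+\sqrt{\ln n})$ (Lemma 5). Section 6 builds an instance in which $\zeta_t$ follows a prescribed schedule on regular runs. Appendix A shows that this schedule leads the oracle through ever smaller solutions.

### 5.2 Matching Guarantee

Let $c^\star=\sigma^{-1}\sqrt{d\ln(1+nK/(\nu d))+2\ln n}+S/\lambda$. This is the tuning of WKA for failure probability $1/n$.

**Theorem 2.** *Consider CombLinUCB with $c=c^\star$ in the bounded model, or CombLinTS in the Gaussian model. For every $\alpha\in(0,1]$, every $\alpha$-oracle and every integer $k\ge1$,*

$$J(n)\ge\alpha^k\,\mathrm{OPT}-C'\ln n\,\big(n^{-1/(2k)}+\epsilon\,n^{1/(2k)}\big),$$

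*where $C'$ depends only on $k,K,d,\lambda,\sigma,S$.*

The model error is negligible while the horizon is well below $\epsilon^{-2}$. After that, least squares still values the first $T$ choices correctly on average, until the horizon approaches $T\epsilon^{-2}$. The oracle must earn an $\alpha$ fraction of their value. Appendix B iterates this argument.

To combine the two theorems, set $n=\lceil\epsilon^{-a}\rceil$. Say that a ratio $r$ is *guaranteed* if, for all fixed $K$ and $d$, we have $J(n)\ge r\,\mathrm{OPT}-o(1)$ as $\epsilon\to0$, uniformly over instances and $\alpha$-oracles.

**Corollary 1.** *Let $\alpha\in(0,1)$, and let $a>2$ not be an even integer. In both settings of Theorem 2, the largest guaranteed ratio is $\alpha^{\lceil a/2\rceil}$.*

*Proof.* Let $k=\lceil a/2\rceil$, so that $2(k-1)<a<2k$. The error term in Theorem 2 then vanishes. Since $c^\star=O(\sqrt{\ln n})$, Theorem 1 applies with $k-1$ and any $\eta$ once $\epsilon$ is small. ∎

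The loss needs both imperfections. With an exact model, WKA give the ratio $\alpha$. With an exact oracle, Theorem 2 gives the ratio $1$ at every polynomial horizon.

### 5.3 Regret Bound on PhasedCombLin

**Theorem 3.** *Let $\iota=\ln(1+S^2Kn)$. In the bounded model, with any $\alpha$-oracle, PhasedCombLin satisfies*

$$n\big(\alpha\,\mathrm{OPT}-J(n)\big)=O\Big(B\sqrt{Kdn\iota}+Kd\iota\ln n+\epsilon Kn\sqrt{d\iota}\Big).$$

*The implied constant is absolute, and $B^2=O(\min\{\ln L,d\}+\ln(Kn))$.*

So the ratio $\alpha$ survives at every polynomial horizon. For $\epsilon=0$ and $\ln L<d$, the leading term improves on Takemura et al. (2021a) by a factor $\sqrt{d/\ln L}$, up to logarithms.

The idea is that the weights $\ell$ are pessimistic and may undervalue the optimal set. But the optimal set is undervalued only if it was wide in the previous phase, and then its bonus forced the oracle to earn more in that phase. These two amounts cancel (Appendix C).

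Known lower bounds for $\alpha=1$ show that little room remains:

- The regret is $\Omega(\sqrt{Kdn})$ for $\Phi=I$ (Kveton et al., 2015).
- It is $\Omega(d\sqrt{Kn})$ for exponentially many items and Gaussian noise (Takemura et al., 2021a).
- It is $\tilde\Omega(\epsilon\sqrt d\,n)$ for $K=1$ and $L$ comparable to $n$ (Lattimore et al., 2020).

We do not claim optimality for each fixed $\alpha<1$.

## 6 The Hard Instance

### 6.1 Structure and Oracle

The ground set consists of disjoint *levels* $E_0,\dots,E_{k+1}$ and a set $E_\circ=\{j^+,j^-:1\le j\le k\}$ of *clock items*. Let $q$ be a large integer. Greedy breaks ties in favor of lower levels. We need one property of the oracle.

**(P)** Suppose that $w$ is positive on $E_\circ$ and equals a constant $W_l$ on each level $E_l$. Let $i$ be the smallest maximizer of $W_l$. If $i\ge1$, $W_i>0$, and $W_l<0$ for all $l\le i-2$, then the oracle returns $E_\circ\cup E_i$.

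**Greedy matching ($\alpha=1/2$).** Take the vertices $0,\dots,q2^{k+2}-1$. Let $E_i$ consist of the edges $\{x,x+2^i\}$ with $x$ divisible by $2^{i+1}$. The clock items are $2k$ further isolated edges. Each numbered vertex has at most one smaller neighbor, so the graph is a forest.

The level $E_i$ is a matching of size $q2^{k+1-i}$ that covers all multiples of $2^i$. It therefore blocks every other edge of level at least $i-1$. This gives (P).

**General $\alpha$.** Take $|E_0|=q$ and $|E_i|=\lceil\alpha|E_{i-1}|\rceil$. A set is feasible if it is contained in some $E_\circ\cup E_i$. The oracle returns the greedy solution if that solution is $\alpha$-approximate, and an optimal solution otherwise.

Under the conditions of (P), greedy finds $E_\circ\cup E_i$, and the optimum is at most $f(E_\circ,w)+|E_{i-1}|W_i$. So the greedy solution is $\alpha$-approximate, and (P) holds.

In both cases $K=|E_0|+2k$, and

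$$\frac{|E_{k+1}|+2k}{|E_0|}\to\alpha^{k+1}\qquad\text{as }q\to\infty.\tag{2}$$

### 6.2 Features

Let $M\ge2$ be a large constant and $\kappa>0$ a small one. Given $\epsilon\le\kappa$ and $\beta\ge\max\{1,\sqrt\nu\}$, define

$$\mu=\kappa\epsilon,\qquad T_0=\lceil\beta^2/\kappa^2\rceil,\qquad T_j=T_0\,\mu^{-2j}.$$

Let $u_0,\dots,u_k$ be the standard basis of $\mathbb R^{k+1}$. Put $\psi_j=\epsilon^{-1}\sqrt{\nu/(2T_j)}\,u_j$ for $1\le j\le k$, and $\psi_j=0$ for all other $j$. The features and model errors are

$$\begin{aligned}
\phi_{j^\pm}&=\tfrac12u_0\pm\epsilon\psi_j,&b(j^\pm)&=\pm\epsilon,\\
\phi_e&=\tfrac12s_iu_0-M\mu\,\psi_i-4M\psi_{i+1},&b(e)&=0\qquad(e\in E_i),
\end{aligned}$$

where $s_0=1-1/M$ and $s_i=1-i\mu$ for $i\ge1$.

After $N$ observations, clock $j$ has pushed $\langle\psi_j,\zeta_t\rangle$ to about $N/(N+T_j)$. Around episode $T_j$, this first makes the estimate of level $j-1$ negative. It then lowers level $j$ just enough that greedy prefers level $j+1$. The earlier observations of level $j-1$ are too few to resist, because there are only $O(\mu^2T_j)$ of them.

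Only the $2k$ clock items are misspecified. In the forest they belong to every maximal matching, and their errors cancel. Hence the linear model gives the exact value of every maximal matching.

## 7 Conclusion

We have determined the worst-case approximation ratio of CombLinTS and CombLinUCB in the agnostic case. It is $\alpha^{\lceil a/2\rceil}$ after $\epsilon^{-a}$ episodes, apart from the transition points. The loss belongs to these algorithms and not to the problem, since PhasedCombLin keeps the ratio $\alpha$ with the same number of oracle calls.

Two questions remain. Our example spends one dimension for each lost factor $\alpha$, and we do not know whether a fixed dimension suffices. Theorem 3 uses a fixed optimal set, and we do not know whether it extends to changing contexts.

## A Proof for Theorem 1

We use the instance of Section 6, together with two standard facts proved in Appendix D (Lemmas 4 and 5).

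For small $\kappa$, every feature vector has the form

$$\phi_e=\tfrac12s_eu_0+\sum_{i=1}^ka_{ei}\psi_i,\qquad s_e\in[\tfrac12,1],\qquad\sum_i|a_{ei}|\le5M.$$

Moreover, $\|\psi_i\|_2\le\kappa\sqrt{\nu/T_0}\le\kappa^2$. For $\kappa\le1/(5M)$ this gives

$$\|\phi_e-\tfrac12s_eu_0\|_2\le\kappa,\tag{3}$$

and in particular $\|\phi_e\|_2\le1$. Write $\theta_0^*=\langle u_0,\theta^*\rangle$.

### A.1 The Trajectory

**Lemma 1.** *Let $\kappa$ be small enough in terms of $K,k,M$. In every $\beta$-regular run with $\theta^*_0\in[1/M,M]$, all but at most $5T_k$ episodes choose $\emptyset$ or $E_\circ\cup E_{k+1}$.*

*Proof.* In this proof, implied constants depend only on $K,k,M$.

The *warm-up* lasts until $T_0$ nonempty sets have been chosen. If it never ends, there is nothing to prove. Otherwise, number the later episodes $N=0,1,\dots$. We prove the following claim by induction on $N$.

> Episode $N$ chooses $E_\circ\cup E_i$ for some $i\ge1$. If $i\le k$, then $N<3T_i$.

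The claim implies the lemma, since it leaves at most $T_0+3T_k+1\le5T_k$ exceptional episodes.

Assume the claim for all episodes before $N$. Let $V,\theta,\zeta,\hat w$ denote the quantities in episode $N$, and let $t$ be its original index. Put $h_i=N/(N+T_i)$ for $1\le i\le k$, and $h_i=0$ for all other $i$.

**Step 1: the clocks alone.** Every clock item has been observed $N$ times since the warm-up. These observations and the regularizer give the diagonal matrix

$$V^\circ=\nu I+\frac{kN}2u_0u_0^T+\sum_{i=1}^k\frac{\nu N}{T_i}u_iu_i^T\preceq V.$$

On their own, they would produce the bias $\zeta^\circ=(V^\circ)^{-1}\sum_i2N\epsilon^2\psi_i$. Direct computation gives, for $1\le i\le k$,

$$\langle u_0,\zeta^\circ\rangle=0,\qquad\langle\psi_i,\zeta^\circ\rangle=h_i,\qquad\|\psi_i\|_{V^{-1}}\le\frac1{\epsilon\sqrt{N+T_i}}.\tag{4}$$

We also have

$$\|u_0\|_{V^{-1}}=O\big((N+T_0)^{-1/2}\big).\tag{5}$$

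For $N\ge T_0$, this follows from $V\succeq V^\circ$. For $N<T_0$, pick one observed item $e$ from each nonempty warm-up episode, and average the $T_0$ identities

$$u_0=\frac2{s_e}\phi_e-\frac2{s_e}\sum_ia_{ei}\psi_i.$$

By Lemma 4, the average of the first terms has $V^{-1}$-norm at most $4/\sqrt{T_0}$. By (4), the average of the second terms has norm at most $20M/(\epsilon\sqrt{T_1})=20M\kappa/\sqrt{T_0}$. This proves (5).

**Step 2: the other observations.** Let $\sum'$ run over all observations not included in $V^\circ$. Then

$$V(\zeta-\zeta^\circ)=\sum\nolimits'\phi_e\,r_e,\qquad r_e=b(e)-\langle\phi_e,\zeta^\circ\rangle.$$

Lemma 4 gives $\|\zeta-\zeta^\circ\|_V^2\le\sum'r_e^2$. We bound this sum by item type.

- A clock item has $|r_e|\le\epsilon$ and occurs at most $T_0$ times in $\sum'$.
- An item of level $i\le k$ has $r_e=M\mu h_i+4Mh_{i+1}$. By the induction hypothesis, it occurs at most $5T_i$ times.
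- An item of level $k+1$ has $r_e=0$.

Since $T_i=\mu^2T_{i+1}$, it follows that

$$\|\zeta-\zeta^\circ\|_V^2=O(\epsilon^2T_0+\mu^2Y),\qquad Y=\sum_{i=1}^kT_ih_i^2\le kN.$$

Regularity, $\epsilon\le\kappa$ and $\beta\le\kappa\sqrt{T_0}$ now give

$$\|\theta-\theta^*-\zeta^\circ\|_V+c_t=O\big(\kappa\sqrt{T_0}+\mu\sqrt Y\big).\tag{6}$$

**Step 3: the weights passed to the oracle.** Define

$$y=\tfrac12\big(\langle u_0,\theta\rangle+c_t\|u_0\|_{V^{-1}}\big),\qquad\delta_i=|\langle\psi_i,\theta\rangle-h_i|+c_t\|\psi_i\|_{V^{-1}}.$$

Note that $\delta_i=0$ unless $1\le i\le k$. By (1) and the triangle inequality,

$$\Big|\hat w(e)-s_ey-\sum_ia_{ei}h_i\Big|\le\sum_i|a_{ei}|\,\delta_i.\tag{7}$$

By (4)–(6), $y=\theta_0^*/2+O(\kappa)$. For small $\kappa$, therefore,

$$\frac1{3M}\le y\le0.6M.\tag{8}$$

Regularity gives $|\langle\psi_i,\theta^*\rangle|\le\beta/(\epsilon\sqrt{T_i})$. Combining this with (4), (6) and the identity $\sqrt{T_0/T_i}\,/\epsilon=\kappa\mu^{i-1}$, we get

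$$\delta_i=O\Big(\kappa\mu^{i-1}+\kappa\sqrt{Y/(N+T_i)}\Big),\qquad1\le i\le k.\tag{9}$$

Let $j$ be the smallest index in $\{1,\dots,k\}$ with $N<3T_j$, or let $j=k+1$ if there is none. Then $h_i\ge3/4$ for $1\le i<j$. We draw three consequences from (9).

(a) For all $i$, we have $\delta_i=O(\kappa)$, because $Y\le kN$.

(b) For $i>j$, we have $h_i+\delta_i=O(\kappa\mu)$. This is trivial for $i>k$. Otherwise, it follows from $i\ge2$ and $N/T_i\le3\mu^2$.

(c) If $j\ge2$, then $\delta_j=O(\kappa(\mu+h_j))$. This is trivial for $j=k+1$. Otherwise, $T_ih_i^2\le\mu^2T_j$ for $i<j$, and $T_ih_i^2\le N^2/T_j\le16T_jh_j^2$ for $i\ge j$. Hence $Y=O(T_j(\mu^2+h_j^2))$, and (9) applies.

**Step 4: the oracle's answer.** Items of one level have the same features, so $\hat w$ equals a constant $W_i$ on $E_i$. By (7), (8) and (a), the clock items have weight $y+O(\kappa)>0$, and

$$W_i\le y-3M+O(\kappa)<0\qquad\text{for }i\le j-2.$$

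By (7), (a) and (b),

$$\begin{aligned}
W_j&=(1-j\mu)y-M\mu h_j+O(\kappa\mu),\\
W_i&=(1-i\mu)y+O(\kappa\mu)\qquad\text{for }j<i\le k+1.
\end{aligned}\tag{10}$$

So $W_j>0$, and the weights of the levels above $j$ are strictly decreasing.

Next we show that $W_j>W_{j-1}$. If $j=1$, then $W_1-W_0\ge y/M-O(\kappa)>0$. If $j\ge2$, then $h_{j-1}\ge3/4$, (8) and (c) give

$$W_j-W_{j-1}\ge\mu\big(\tfrac34M-y\big)+(4-\mu)Mh_j-O\big(\kappa(\mu+h_j)\big)>0.$$

Two cases remain.

- If $j=k+1$ or $W_j\ge W_{j+1}$, then (P) shows that the oracle returns $E_\circ\cup E_j$.
- Otherwise $W_{j+1}>W_j$, and (10) gives $Mh_j\ge y-O(\kappa)$. Then $W_{j-1}\le y-4Mh_j+O(\kappa)\le-3y+O(\kappa)<0$. So (P) shows that the oracle returns $E_\circ\cup E_{j+1}$.

In both cases the chosen level $i$ is at least $j$. If $i\le k$, then $N<3T_j\le3T_i$. This completes the induction. ∎

### A.2 The Expected Return

Take $\beta=C_0(c+\sqrt{\ln n})$ from Lemma 5. This value does not depend on $\Phi$, so the construction is not circular. In the bounded model, take $\theta^*=u_0$. The Bernoulli means are then $s_i/2$ and $1/2\pm\epsilon$, which lie in $[0,1]$.

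The rest of the argument covers both models. Let

$$X=\tfrac12\max\{\theta_0^*,0\},\qquad R=K\,\mathbb E(1+\|\theta^*\|_2).$$

By (3), $|\bar w(e)-s_e\theta_0^*/2|\le\kappa(1+\|\theta^*\|_2)$. Since $E_0$ and $\emptyset$ are feasible,

$$\mathrm{OPT}\ge(1-1/M)\,|E_0|\,\mathbb EX-\kappa R.$$

Let $\mathcal F$ be the event that the run is not regular or that $\theta_0^*\notin[1/M,M]$. By Lemma 1,

$$J(n)\le\Big(|E_{k+1}|+2k+\frac{5KT_k}n\Big)\mathbb EX+K\,\mathbb E[X\mathbf 1_{\mathcal F}]+\kappa R.$$

By Lemma 5 and the Cauchy–Schwarz inequality,

$$\mathbb E[X\mathbf 1_{\mathcal F}]\le\frac1M+\mathbb E\big[X\mathbf 1\{\theta_0^*>M\}\big]+\sqrt{3\,\mathbb E[X^2]/n}.$$

We now choose the constants in order, so that they serve both models.

1. By (2), choose $q$ so that $(|E_{k+1}|+2k)/|E_0|\le\alpha^{k+1}+\eta/2$ and $|E_0|\,\mathbb EX\ge2$. This fixes $K$ and $R$.
2. Choose $M$ large.
3. Choose $\kappa$ small.
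4. Choose $C\ge1/\kappa$ large.

Since $T_k\le2\beta^2\kappa^{-2k-2}\epsilon^{-2k}$, the hypothesis on $n$ makes $T_k/n$ and $1/n$ as small as we wish. Steps 2–4 therefore make every error term above arbitrarily small. Hence $\mathrm{OPT}\ge1$ and $J(n)\le(\alpha^{k+1}+\eta)\,\mathrm{OPT}$. ∎

## B Proof for Theorem 2

Here implied constants depend only on $k,K,d,\lambda,\sigma,S$. We use two results of WKA, for $T\le n$.

- **Their Lemma 4.** Every run satisfies $\sum_{t\le T}\sum_{e\in A^t}\|\phi_e\|_{V_t^{-1}}=O(\sqrt{T\ln n})$.
- **Their Theorem 3.** In the Gaussian model with $b=0$, the $T$-episode Bayes regret of CombLinTS against $\mathrm{ORACLE}(\Phi\theta^*)$ is $O(\sqrt T\ln n)$.

Let $g(A)=f(A,\Phi\theta^*)$, $g^*=\max_Ag(A)$ and $\bar g(T)=\frac1T\sum_{t\le T}g(A^t)$. Then $|g(A)|\le K\|\theta^*\|_2$ and $|g(A)-f(A,\bar w)|\le K\epsilon$. Put

$$\rho=n^{1/k},\qquad n_j=\lceil\rho^j\rceil,\qquad\Delta=\ln n\,(\rho^{-1/2}+\epsilon\rho^{1/2}).$$

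It suffices to prove that $\mathbb E\bar g(n)\ge\alpha^k\,\mathbb Eg^*-O(\Delta)$.

By Lemma 5, runs are $\beta$-regular with $\beta=O(\sqrt{\ln n})$, except with probability $O(1/n)$. By Cauchy–Schwarz, an event of probability $O(1/n)$ changes the expectations of $\bar g$ and $g^*$ by $O(n^{-1/2})=O(\Delta)$.

### B.1 One Factor of $\alpha$ per Scale

Consider a regular run. Lemma 4 gives $\|\zeta_t\|_{V_t}\le\epsilon\sqrt{Kt}$, and so

$$\|\theta_t-\theta^*\|_{V_t}\le\beta+\epsilon\sqrt{Kt}.\tag{11}$$

With the first result of WKA, this shows that for $n_1\le T\le n$,

$$\frac1T\sum_{t\le T}|f(A^t,\hat w_t)-g(A^t)|\le(2\beta+\epsilon\sqrt{KT})\,O\big(\sqrt{\ln n/T}\big)=O(\Delta).\tag{12}$$

Now let $1\le j<k$ and $n_j<t\le n_{j+1}$. The sets $A^1,\dots,A^{n_j}$ are feasible, and their observations are included in $V_t$. The oracle's guarantee, $c_t\ge0$ and Cauchy–Schwarz give

$$f(A^t,\hat w_t)\ge\frac\alpha{n_j}\sum_{\tau\le n_j}f(A^\tau,\hat w_t)\ge\alpha\bar g(n_j)-\sqrt{K/n_j}\,\|\theta_t-\theta^*\|_{V_t}.$$

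The last term is $O(\Delta)$, by (11) and the bounds $n_j\ge\rho$ and $n_{j+1}\le2\rho n_j$.

The first $n_j$ episodes form a fraction at most $2/\rho$ of the first $n_{j+1}$, and $|g|=O(\beta)$. Averaging over $t$ and applying (12), we obtain

$$\bar g(n_{j+1})\ge\alpha\bar g(n_j)-O(\Delta).$$

Since $n_k=n$, it follows that $\mathbb E\bar g(n)\ge\alpha^{k-1}\mathbb E\bar g(n_1)-O(\Delta)$.

### B.2 The First Scale

It remains to show that $\mathbb E\bar g(n_1)\ge\alpha\,\mathbb Eg^*-O(\Delta)$.

**CombLinUCB.** By (15) in Appendix D, with probability at least $1-1/n$ we have $\|\bar\theta_t-\theta^*-\zeta_t\|_{V_t}\le c^\star\sigma$ for all $t\le n$. On that event,

$$\hat w_t(e)\ge\langle\phi_e,\theta^*+\zeta_t\rangle\ge\langle\phi_e,\theta^*\rangle-\epsilon\sqrt{Kt/\nu}.$$

Hence $f(A^t,\hat w_t)\ge\alpha g^*-O(\Delta)$ for $t\le n_1$. The claim follows from (12).

**CombLinTS.** For $b=0$, the claim follows from the second result of WKA. For general $b$, condition on $\theta^*$ and compare the laws of the first $n_1$ episodes with and without $b$. By the chain rule, their Kullback–Leibler divergence is at most $n_1K\epsilon^2/(2\sigma^2)$.

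By Pinsker's inequality, the two conditional means of $\bar g(n_1)$ differ by $O(\|\theta^*\|_2\,\epsilon\sqrt{n_1})$. The expectation of this bound is $O(\Delta)$. ∎

## C Proof for Theorem 3

Let $\omega_t$ denote the widths at the start of episode $t$. Let $\omega^{(p)}$ denote the widths at the end of phase $p$, with $\omega^{(-1)}\equiv1$. Within a phase, the widths never increase.

### C.1 Bound on the Widths

**Lemma 2.** *In every phase, $|D_s|\le8B^24^sd\iota$ for all $s$. Moreover, the sum of $f(A^t,\omega_t)$ over phase $p$ is at most $65B\sqrt{K2^pd\iota}+2Kd\iota$.*

*Proof.* During a phase, $\ln\det G_s$ grows by at most $d\iota$. Each insertion raises it by at least $\ln(1+4^{-s-1}/B^2)\ge4^{-s}/(8B^2)$. This proves the first claim.

Suppose that $e\in A^t$ has depth $s<m$ at the start of episode $t$. Then $B\|\phi_e\|_{G_{s+1}^{-1}}>2^{-s-1}$ at that time. Either $e$ is inserted into $D_{s+1}$, or this norm has halved by the time $e$ is processed.

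For $0\prec G\preceq G'$, we have $\|x\|_{G^{-1}}^2\le\|x\|^2_{G'^{-1}}\det G'/\det G$. So in the second case, $\det G_{s+1}$ at least quadruples during the episode. This can happen in at most $d\iota$ episodes. Hence the phase contains at most $32B^24^sd\iota+Kd\iota$ item choices of depth $s$.

For any $s_0\in\{0,\dots,m\}$, the sum of the widths is therefore at most

$$K2^p\,2^{-s_0}+32B^2d\iota\,(2^{s_0}-1)+2Kd\iota.$$

Let $x=\sqrt{K2^p/(B^2d\iota)}$, and take the least $s_0\ge0$ with $2^{s_0}\ge x$. Then $s_0\le m$ and $2^{s_0}-1\le2x$, which gives the second claim. ∎

### C.2 Confidence Intervals

Let $\bar\epsilon=\epsilon(1+\sqrt{8d\iota})$.

**Lemma 3.** *With probability at least $1-1/n$, the vector $\ell$ used in each phase $p$ satisfies*

$$\bar w(e)-2\omega^{(p-1)}(e)-\bar\epsilon\le\ell(e)\le\bar w(e)+\bar\epsilon\qquad\text{for all }e.\tag{13}$$

*Proof.* For $p=0$, this holds because $\ell=0$ and $\bar w\in[0,1]^L$. For later phases, it suffices to show that at the end of every phase,

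$$|\langle\phi_e,\hat\theta_{s(e)}\rangle-\bar w(e)|\le\omega(e)+\bar\epsilon.\tag{14}$$

This is trivial if $s(e)=0$.

Fix a phase, and condition on the earlier phases and on the oracle's random bits. The choices and insertions of the phase do not use its observed weights, so they are now deterministic. The noises $\xi$ of the observations in $D_s$ are therefore independent and centered, and each lies in an interval of length one.

Write $G$ for the final value of $G_s$, and let $z=\sum_{D_s}\phi\,\xi$. For any fixed $x$, we have $\sum_{D_s}(x^TG^{-1}\phi)^2\le\|x\|_{G^{-1}}^2$. Hoeffding's inequality gives

$$\mathbb P\Big(|x^TG^{-1}z|>\tfrac{B-1}2\|x\|_{G^{-1}}\Big)\le2e^{-(B-1)^2/2}=\frac1{\Lambda mn^2}.$$

If $\Lambda=L$, apply this to all feature vectors. Otherwise, apply it to a $1/2$-net of the unit sphere of $\|\cdot\|_{G^{-1}}$ with at most $5^d$ points, which loses a factor $2$. Now take a union bound over the $m$ lists and the at most $n$ phases. With probability at least $1-1/n$, we get $|\phi_e^TG^{-1}z|\le(B-1)\|\phi_e\|_{G^{-1}}$ for all items, lists and phases.

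Next, write

$$\hat\theta_s-\theta^*=G^{-1}\Big(z-S^{-2}\theta^*+\sum_{D_s}\phi\,b\Big),$$

where $b$ in the sum is the model error of the observed item. We have $\|S^{-2}\theta^*\|_{G^{-1}}\le1$, and Lemma 4 bounds the $G^{-1}$-norm of the sum by $\epsilon\sqrt{|D_s|}$. For $s=s(e)\ge1$, Lemma 2 then gives

$$|\langle\phi_e,\hat\theta_s-\theta^*\rangle|\le\big(B+\epsilon\sqrt{|D_s|}\big)\frac{2^{-s}}B\le\omega(e)+\epsilon\sqrt{8d\iota}.$$

Adding $|b(e)|\le\epsilon$ proves (14). ∎

### C.3 Regret Analysis

Let $A^{\mathrm{opt}}$ be an optimal set, and let $H_p=f(A^{\mathrm{opt}},\omega^{(p)})$. Assume (13), and let $t$ be an episode of phase $p$. The oracle's guarantee and $\omega_t\ge\omega^{(p)}$ give

$$\begin{aligned}
f(A^t,\bar w)+K\bar\epsilon+4f(A^t,\omega_t)&\ge f(A^t,\ell+4\omega_t)\\
&\ge\alpha f(A^{\mathrm{opt}},\ell+4\omega_t)\\
&\ge\alpha\big(\mathrm{OPT}-K\bar\epsilon+4H_p-2H_{p-1}\big).
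\end{aligned}$$

Let $N_p$ be the length of phase $p$, with $N_p=0$ after the last phase. Since $N_0=1$ and $N_{p+1}\le2N_p$,

$$\sum_{p\ge0}N_p(4H_p-2H_{p-1})=-2H_{-1}+\sum_{p\ge0}(4N_p-2N_{p+1})H_p\ge-2K.$$

We sum over all episodes. The event that (13) fails adds at most $K$ to the expected regret, so

$$n(\alpha\,\mathrm{OPT}-J(n))\le4\,\mathbb E\sum_{t=1}^nf(A^t,\omega_t)+2Kn\bar\epsilon+3K.$$

Summing Lemma 2 over the phases $p\le\log_2n$ proves the theorem. ∎

## D Technical Lemmas

**Lemma 4.** *If $V\succ0$ and $V\succeq\sum_ix_ix_i^T$, then $\|\sum_ia_ix_i\|_{V^{-1}}\le\|a\|_2$.*

*Proof.* For every $v$, Cauchy–Schwarz gives $\langle v,\sum_ia_ix_i\rangle\le\|a\|_2\|v\|_V$. Take $v=V^{-1}\sum_ia_ix_i$. ∎

**Lemma 5.** *There is a constant $C_0\ge\max\{1,\sqrt\nu\}$, depending only on $K,d,\lambda,\sigma,S$, with the following property. In either model, a run of either algorithm is $\beta$-regular with $\beta=C_0(c+\sqrt{\ln n})$, with probability at least $1-3/n$. For CombLinTS, any $c\ge0$ may be used.*

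*Proof.* Let $z_t=\sum_{\tau<t}\sum_{e\in A^\tau}\phi_e(w_\tau(e)-\bar w(e))$. Then

$$\bar\theta_t-\theta^*-\zeta_t=V_t^{-1}(z_t-\nu\theta^*).$$

Taken one observation at a time, the noises are conditionally $\varsigma$-sub-Gaussian. Here $\varsigma=1$ in the bounded model and $\varsigma=\sigma$ in the Gaussian model.

Theorem 1 of Abbasi-Yadkori et al. (2011) states that, with probability at least $1-\delta$, for all $t$,

$$\|z_t\|^2_{V_t^{-1}}\le\varsigma^2\big(\ln(\det V_t/\nu^d)+2\ln(1/\delta)\big).$$

Take $\delta=1/n$ and bound the determinant by the trace. With probability at least $1-1/n$, for all $t\le n$,

$$\|\bar\theta_t-\theta^*-\zeta_t\|_{V_t}\le\varsigma\sqrt{d\ln\Big(1+\frac{nK}{\nu d}\Big)+2\ln n}+\sqrt\nu\,\|\theta^*\|_2.\tag{15}$$

In the bounded model, $\|\theta^*\|_2\le S$. In the Gaussian model, $\|\theta^*\|_2\le\lambda(\sqrt d+\sqrt{2\ln n})$ with probability at least $1-1/n$.

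Finally, for CombLinTS, $\|\theta_t-\bar\theta_t\|_{V_t}/\sigma$ is the norm of a standard Gaussian vector in $\mathbb R^d$. With probability at least $1-1/n$, it is at most $\sqrt d+2\sqrt{\ln n}$ for all $t\le n$. A union bound over the three events completes the proof. ∎
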